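# A Short Convergence Proof for a Smoothing Newton Method for the Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yong (2016) proposed a smoothing Newton method, based on the arctangent function, for the absolute value equation $Ax-|x|=b$. His main theorem states that, if the singular values of $A$ exceed one, the iterates converge at least linearly to the unique solution from any starting point. We give a short, self-contained proof for the same algorithm under the same hypothesis. The main observation is that the first of the two tests ending an outer iteration eventually implies the second, which halves the residual. The estimate behind this observation also shows that the convergence is Q-superlinear, unless the solution is reached exactly. The argument avoids an incorrect bound on the smoothing error used in the original proof.

***Keywords:*** *absolute value equation, smoothing Newton method, error bound, global convergence, superlinear convergence*

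## 1. Introduction

Given $A\in R^{n\times n}$ and $b\in R^n$, the absolute value equation (AVE) asks for $x\in R^n$ with

$$Ax-|x|=b. \tag{1}$$

Mangasarian and Meyer (2006) showed that (1) has exactly one solution when the singular values of $A$ exceed 1, that is, when $\|A^{-1}\|<1$. Hladík et al. (2024) survey the theory and the numerical methods.

Qi and Sun (2002) introduced a smoothing Newton algorithm for nonsmooth equations. Caccetta, Qu and Zhou (2011) applied it to (1) with the smoothing function $\sqrt{t^2+\varepsilon^2}$, and obtained global and quadratic convergence when $\|A^{-1}\|<1$. Chen, Yu, Han and Ma (2025) analysed a different, non-monotone smoothing algorithm through accumulation points and strong semismoothness.

Yong (2016) combined the Qi–Sun algorithm with an arctangent smoothing function of Li and Li (2011). His Theorem 5.2 asserts global and at least linear convergence when $\|A^{-1}\|<1$. Its proof checks conditions on level sets, generalized Jacobians, inverse Jacobians and the order of approximation, and then invokes the general convergence theory of Qi and Sun. One of these conditions fails for the arctangent function (Remark 3.1). We know of no other proof of the theorem.

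In this paper we prove the theorem directly. The only outside results used are Banach's fixed point theorem and Taylor's formula. Two observations shorten the argument.

* One inequality covers the equation, its smoothing and its Newton linearization, and one scalar formula controls both approximations at the solution.
* The two tests that end an outer iteration already force geometric convergence of the whole sequence. Accumulation points, generalized Jacobians and semismoothness are therefore not needed.

The remaining ingredients are known. Residual error bounds like that of Lemma 2.1 appear in Zamani and Hladík (2020), and a fixed point proof of unique solvability appears in Chen, Yu and Han (2021). Lemma 5.1 is the classical argument for the line search of Armijo (1966). Checking that the full Newton step is eventually accepted is the usual route to a superlinear rate. The rule that bounds the smoothing parameter by the squared residual belongs to the Qi–Sun algorithm.

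Sections 2 and 3 contain the two estimates. Section 4 recalls the algorithm, Section 5 proves the theorem, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Scalar functions, including $|\cdot|$, act on vectors componentwise.

## 2. Preliminaries

We assume from now on that $\|A^{-1}\|<1$, and put

$$\mu=\|A^{-1}\|^{-1}-1>0,\qquad \kappa=\max\{\|A\|+1,\ 1/\mu\}\ge 1 .$$

**Lemma 2.1** Let $F(u)=Au-p(u)-b$, where $p:R^n\to R^n$ satisfies $\|p(u)-p(v)\|\le\|u-v\|$ for all $u,v$. Then $F$ has exactly one zero, and

$$\kappa^{-1}\|u-v\|\le\|F(u)-F(v)\|\le\kappa\|u-v\|\qquad(u,v\in R^n). \tag{2}$$

**Proof** We have $(1+\mu)\|u-v\|\le\|A(u-v)\|\le\|A\|\,\|u-v\|$, so the triangle inequality gives (2). The zeros of $F$ are the fixed points of the contraction $u\mapsto A^{-1}(p(u)+b)$. ∎

In particular $H(x)=Ax-|x|-b$ has a unique zero, which we denote by $x^*$.

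## 3. Properties of the Smoothing Function

For $\varepsilon>0$, the functions of Li and Li (2011) are

$$\phi_\varepsilon(t)=\frac2\pi\arctan\frac t\varepsilon,\qquad \psi_\varepsilon(t)=t\phi_\varepsilon(t)-\frac\varepsilon\pi\ln\Big(1+\frac{t^2}{\varepsilon^2}\Big).$$

They are infinitely differentiable, with $\psi_\varepsilon'=\phi_\varepsilon$ and $|\phi_\varepsilon|<1$. Define the smoothed map and its linearization at $x$ by

$$H_\varepsilon(u)=Au-\psi_\varepsilon(u)-b,\qquad T_{\varepsilon,x}(u)=H_\varepsilon(x)+H_\varepsilon'(x)(u-x),$$

where $H'_\varepsilon(x)=A-\operatorname{diag}(\phi_\varepsilon(x))$.

Since $|\phi_\varepsilon|<1$, Lemma 2.1 applies to $H_\varepsilon$ and $T_{\varepsilon,x}$ as well as to $H$. For $T_{\varepsilon,x}$, inequality (2) says that the singular values of $H_\varepsilon'(x)$ lie in $[\kappa^{-1},\kappa]$.

**Lemma 3.1** There is a ball $U$ centred at $x^*$ such that

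$$\eta(\varepsilon):=\sup_{x\in U}\|T_{\varepsilon,x}(x^*)\|=O\big(\varepsilon\ln(1/\varepsilon)\big)\qquad(\varepsilon\downarrow0).$$

In particular, taking $x=x^*$ gives $\|H_\varepsilon(x^*)\|\le\eta(\varepsilon)$.

**Proof** Choose $U$ so that $|x_i-x_i^*|\le|x_i^*|/2$ whenever $x\in U$ and $x_i^*\neq0$. Write $s=x_i^*$ and $t=x_i$. Since $Ax^*-b=|x^*|$, the $i$th component of $T_{\varepsilon,x}(x^*)$ is

$$|s|-\psi_\varepsilon(t)-\phi_\varepsilon(t)(s-t)=\big(|s|-s\phi_\varepsilon(t)\big)+\frac\varepsilon\pi\ln\Big(1+\frac{t^2}{\varepsilon^2}\Big). \tag{3}$$

The logarithmic term is $O(\varepsilon\ln(1/\varepsilon))$ uniformly on $U$. The other term vanishes if $s=0$. If $s\ne0$, then $t$ has the sign of $s$ and $|t|\ge|s|/2$, so

$$0\le|s|-s\phi_\varepsilon(t)=\frac{2|s|}\pi\arctan\frac\varepsilon{|t|}\le\frac{4\varepsilon}\pi .\qquad ∎$$

**Remark 3.1** The logarithm cannot be removed. With $s=t\ne0$, formula (3) gives

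$$\frac{|t|-\psi_\varepsilon(t)}{\varepsilon}\ge\frac1\pi\ln\Big(1+\frac{t^2}{\varepsilon^2}\Big)\to\infty\qquad(\varepsilon\downarrow0).$$

Thus the $O(\varepsilon)$ bounds in Proposition 3.1(iv) and Theorem 3.3 of Yong (2016) fail, and $H_\varepsilon$ is not a regular smoothing function as defined there. The proof below needs only $\eta(\varepsilon)=o(\sqrt\varepsilon)$.

## 4. Algorithm

Let $\theta=\frac12\|H\|^2$ and $\theta_\varepsilon=\frac12\|H_\varepsilon\|^2$. The following is Algorithm 4.1 of Yong (2016). We call the passage from $x^k$ to $x^{k+1}$ *stage $k$*, and write $\varepsilon=\varepsilon_k$ within it.

**Algorithm 4.1**

*Step 0.* Fix $\delta\in(0,1)$, $\sigma\in(0,\frac12)$, $\beta>0$, $\rho_1>0$, $\rho_2>2$, $\varepsilon_0>0$ and $x^0\in R^n$. Set $k=0$ and $y=x^0$.

*Step 1.* Compute the Newton direction $d$ from $H_\varepsilon(y)+H_\varepsilon'(y)d=0$. Keep it if it exists and

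$$-\nabla\theta_\varepsilon(y)^Td\ge\rho_1\|d\|^{\rho_2}. \tag{4}$$

Otherwise take $d=-\nabla\theta_\varepsilon(y)$.

*Step 2.* Take the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\theta_\varepsilon(y+\lambda d)\le\theta_\varepsilon(y)+\sigma\lambda\nabla\theta_\varepsilon(y)^Td, \tag{5}$$

and replace $y$ by $y+\lambda d$.

*Step 3.* Test the conditions

$$\text{(a)}\quad\|H_\varepsilon(y)\|\le\beta\varepsilon,\qquad\qquad\text{(b)}\quad\|H(y)\|\le\tfrac12\|H(x^k)\| .$$

If at least one holds, set $x^{k+1}=y$, choose

$$0<\varepsilon_{k+1}\le\min\{\varepsilon_k/2,\ \theta(x^{k+1})\}, \tag{6}$$

and increase $k$ by one. In either case return to Step 1.

**Remark 4.1** The Newton direction always exists, since $H'_\varepsilon(y)$ is nonsingular. Rule (6) can be met unless $x^{k+1}=x^*$. This exception does occur, for example when $b=x^0=0$, and the original statement leaves it unaddressed. In that case the problem is solved, and we adopt the usual convention that all later iterates equal $x^*$.

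## 5. Convergence Analysis

**Lemma 5.1** Every stage ends after finitely many steps.

**Proof** Put $J=H_\varepsilon'(y)$ and $q=-\nabla\theta_\varepsilon(y)^Td=-H_\varepsilon(y)^TJd$. The Newton direction gives $q=\|H_\varepsilon(y)\|^2=\|Jd\|^2$. The gradient direction gives $q=\|d\|^2=\|J^TH_\varepsilon(y)\|^2$. The singular values of $J$ lie in $[\kappa^{-1},\kappa]$, so in both cases

$$\|d\|\le\kappa\|H_\varepsilon(y)\|,\qquad\|d\|^2\le\kappa^2q,\qquad\|H_\varepsilon(y)\|^2\le\kappa^2q. \tag{7}$$

By (2) and (7), both $y$ and $d$ are bounded on $S=\{y:\theta_\varepsilon(y)\le\theta_\varepsilon(x^k)\}$. Taylor's formula therefore gives $K>0$, fixed during the stage, such that for $y\in S$ and $0\le\lambda\le1$,

$$\theta_\varepsilon(y+\lambda d)\le\theta_\varepsilon(y)-\lambda q+K\lambda^2\|d\|^2\le\theta_\varepsilon(y)-\lambda q\,(1-K\kappa^2\lambda).$$

Hence (5) holds once $K\kappa^2\lambda\le1-\sigma$, and Step 2 returns $\lambda\ge\tau:=\min\{1,\delta(1-\sigma)/(K\kappa^2)\}$. The new point is again in $S$. By (5) and (7), each step from a point violating (a) lowers $\theta_\varepsilon$ by at least $\sigma\tau(\beta\varepsilon/\kappa)^2$. As $\theta_\varepsilon\ge0$, there are only finitely many such steps. ∎

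The next theorem contains Theorem 5.2 of Yong (2016), whether "at least linearly" is read in the R-sense or the Q-sense.

**Theorem 5.1** Suppose that $\|A^{-1}\|<1$. For every starting point and every admissible choice of parameters, Algorithm 4.1, with the convention of Remark 4.1, generates an infinite bounded sequence $\{x^k\}$ converging to the unique solution $x^*$ of (1). Moreover:

(i) $\|x^k-x^*\|=O(2^{-k})$;

(ii) either $x^k=x^*$ for all large $k$, or $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to0$.

**Proof** By Lemma 5.1 the sequence is well defined. By Remark 4.1 we may assume $x^k\ne x^*$ for all $k\ge1$. Put $r_k=\|H(x^k)\|$. By (2),

$$\kappa^{-1}r_k\le\|x^k-x^*\|\le\kappa r_k. \tag{8}$$

Rule (6) gives $\varepsilon_k\to0$, and $\sqrt{\varepsilon_k}\le r_k$ for $k\ge1$. Since $\varepsilon$ and $\eta(\varepsilon)$ are both $o(\sqrt\varepsilon)$, it follows that

$$\varepsilon_k=o(r_k),\qquad\eta(\varepsilon_k)=o(r_k)\qquad(k\to\infty). \tag{9}$$

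This step does not assume that $r_k\to0$.

(i) If $x^{k+1}$ satisfies (a), then (8), (2) and (9) give

$$r_{k+1}\le\kappa^2\|H_{\varepsilon_k}(x^{k+1})-H_{\varepsilon_k}(x^*)\|\le\kappa^2\big(\beta\varepsilon_k+\eta(\varepsilon_k)\big)=o(r_k).$$

So for large $k$, (a) implies (b), and $r_{k+1}\le r_k/2$ whichever test ends the stage. With (8), this proves (i), and hence convergence and boundedness.

(ii) By (i), $x^k\in U$ for large $k$. Write $\varepsilon=\varepsilon_k$, let $d$ be the Newton direction at $x^k$, and put $z=x^k+d$. Since $T_{\varepsilon,x^k}(z)=0$, inequality (2) gives

$$\|z-x^*\|\le\kappa\|T_{\varepsilon,x^k}(x^*)\|\le\kappa\,\eta(\varepsilon_k)=o(r_k). \tag{10}$$

Now apply (2) to $H$ and $H_\varepsilon$, using $H(x^*)=0$, $\|H_\varepsilon(x^*)\|=o(r_k)$ and (8). We obtain

$$\|H(z)\|=o(r_k),\qquad\|H_\varepsilon(z)\|=o(r_k),\qquad\|H_\varepsilon(x^k)\|\ge\kappa^{-2}r_k-o(r_k). \tag{11}$$

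For large $k$, the first pass through the stage therefore runs as follows.

* Step 1 keeps $d$. Indeed $d=z-x^k\to0$ and $\rho_2>2$, so (7) gives $q\ge\kappa^{-2}\|d\|^2\ge\rho_1\|d\|^{\rho_2}$, which is (4).
* Step 2 takes $\lambda=1$. For this value (5) reads $\|H_\varepsilon(z)\|^2\le(1-2\sigma)\|H_\varepsilon(x^k)\|^2$, which follows from (11) since $\sigma<\frac12$.
* Step 3 ends the stage, because $z$ satisfies (b) by (11).

Thus $x^{k+1}=z$, and (10) and (8) give $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. ∎

**Remark 5.1** When the solution is not reached exactly, the rate is quadratic up to a logarithm. Put $e_k=\|x^k-x^*\|$. We have $\varepsilon_k\le\kappa^2e_k^2$ for $k\ge1$, and $\varepsilon\ln(1/\varepsilon)$ is increasing near $0$. So (10) and Lemma 3.1 give $e_{k+1}=O\big(e_k^2\ln(1/e_k)\big)$.

## 6. Conclusion

When $\|A^{-1}\|<1$, the convergence of Yong's method follows from inequality (2), formula (3) and the standard line search estimate. The update rule makes the smoothing error negligible compared with the residual. Consequently every sufficiently late stage at least halves the residual and consists of a single full Newton step.
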